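# Risk Aversion, Sharpening Signals, and the Timing of Technology Adoption

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker (DM) may adopt a technology of uncertain benefit, reject it, or pay for further signals. Does greater risk aversion make her slower to adopt? Smith and Ulu (2017) showed that it need not, and obtained a positive answer only when comparing constant absolute risk aversion with risk neutrality. We obtain one for all continuous, strictly increasing utility functions on the real line with finite expected utilities, by restricting the learning model instead. We assume that signals have monotone likelihood ratios and *sharpen* beliefs: they can be revealed in steps that keep the posterior log-concave and never increase its dispersion. The normal, gamma–exponential, gamma–Poisson, and beta–Bernoulli models qualify on suitable scales. We also assume that the benefit is increasing and concave on that scale, with a further shape condition under discounting. Then greater risk aversion shrinks the adoption region, and policies are monotonic in beliefs however risk averse the DM may be. For arbitrary priors and signals, without discounting, we give a necessary and sufficient condition for two smooth utility functions to have nested adoption regions.

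**Keywords:** dynamic programming • comparative risk aversion • value of information • dispersive order

## 1. Introduction

Consider two airlines evaluating the same new engine. They agree about its likely failure rate, pay the same price for tests, and see the same results, but one is more risk averse. We would expect the cautious airline to want at least as much evidence before ordering. Yet testing has a risk of its own. It makes a mistaken purchase less likely, but an airline that pays for tests and still buys a bad engine ends up worse off than one that never tested. A sufficiently cautious DM may skip the tests and buy.

Smith and Ulu (2017, hereafter SU) identified this difficulty in the adoption model of McCardle (1985) and Ulu and Smith (2009). They asked whether better beliefs encourage adoption and whether greater risk aversion discourages it. They answered the first question positively for DMs with decreasing absolute risk aversion (DARA) who satisfy a bound on risk tolerance. On the second, they proved that a risk-neutral DM adopts whenever a DM with constant absolute risk aversion (CARA) does. They also showed that the comparison can fail between two CARA DMs, and argued that no reasonable assumption on utilities would restore it.

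In this paper, we show that assumptions on learning do restore it. Our main result, Theorem 6.1, assumes that signals have monotone likelihood ratios and sharpen beliefs about an unknown parameter. It also assumes that the benefit is increasing and concave in that parameter and, under discounting, that losses are log-concave in it. Both questions then have positive answers for all utility functions on the real line with finite expected utilities. The theorem allows several information sources. It covers a normally distributed benefit observed with normal errors, and a benefit that falls linearly with a gamma-distributed failure rate.

Under the same assumptions and with a single source, the comparison holds along every signal path: whenever the more risk-averse DM adopts, the other has adopted by then. In addition, the buying price of information rises with risk aversion as long as the DM would adopt without information, and falls once she would reject.

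The proof does not study differences of value functions. We show instead that the payoff of an *optimal* plan is less risky than immediate adoption of a technology whose parameter has been shifted to make the DM indifferent. This property at later stages implies that the shift is monotonic in beliefs, and that monotonicity yields the property one stage earlier.

Our second result, Theorem 7.1, determines what can be said with no assumptions on learning. For smooth utilities and no discounting, it characterizes the pairs whose adoption regions are nested in every problem. For example, a risk-neutral DM always adopts when another DM does if and only if the latter's absolute risk aversion is nonnegative and weakly increasing.

Section 2 describes the model and Section 3 reviews the stochastic orders we use. Section 4 introduces sharpening signals, Section 5 studies the risk of optimal plans, and Section 6 derives the results on adoption. Section 7 treats arbitrary signals.

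### 1.1. Literature Review

Pratt's (1964) comparison of risk attitudes gives clear predictions when one alternative is riskless. This is why risk aversion encourages rejection (SU, Proposition 8.1). Related positive results appear in Cabrales et al. (2017) for information purchases and in Bäuerle and Rieder (2017) for reservation levels in Bayesian stopping. When both alternatives are risky, reversals are familiar from partial insurance (Ross 1981), self-protection (Dionne and Eeckhoudt 1985), and bandit problems (Keller et al. 2019).

General results on risk aversion and the value of information are negative (Hilton 1981, Whitmeyer 2022). After SU, the closest work is Abbas et al. (2013), who study a single accept-or-reject decision. If both DMs would reject without information, the more risk-averse one values information less. If both would accept, she values perfect information more, but this can fail for imperfect information. Bickel (2008) obtains closed forms for one period, normal priors, and exponential utility. We treat the difficult case, in which both would accept, with imperfect signals, sequential sampling, and general utilities.

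Our notion of lower risk is that of Diamond and Stiglitz (1974). Jewitt (1989) and Pease and Whitmeyer (2026) characterize given lotteries and given actions, respectively, that become more attractive with risk aversion. Here the lottery is generated by a dynamic program, and its optimality is used in the proof. Yu (2011) and Bayraktar and Wang (2026) use convex orders in Bayesian dynamic programs to study the effect of accumulated information. Our main tools from probability are a theorem of Lewis and Thompson (1981) and the isoperimetric profile of a log-concave density (see Bobkov 1996).

## 2. The Model

### 2.1. The Decision Problem

A technology has unknown quality $\eta\in\mathbb R$ and net benefit $\theta=b(\eta)$. The DM has wealth $w$ and prior $\pi$ on $\eta$. There are finitely many information sources. Source $j$ costs $c_j\ge0$ and generates a signal with likelihood $L_j(x\mid\eta)$, leading to the posterior $\Pi_j(\pi,x)$. Signals are independent given $\eta$.

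The horizon is $T$, the discount factor is $\delta\in(0,1]$, and $\delta_k=\delta^{T-k}$. As in SU, utility is defined on net present value. With $k$ periods remaining, the value function satisfies $U^u_0(w,\pi)=u(w)$ and

$$
U^u_k(w,\pi)=\max\begin{cases}
\mathbb E_\pi[u(w+\delta_k b(\eta))] & \text{(adopt)},\\
u(w) & \text{(reject)},\\
\max_j \mathbb E_\pi[U^u_{k-1}(w-\delta_kc_j,\Pi_j(\pi,X))] & \text{(wait)}.
\end{cases}\tag{1}
$$

A *plan* specifies an action after every history. The words increasing and decreasing are used in the weak sense.

Utility functions are continuous and strictly increasing, but need not be concave. We say $u$ is *more risk averse* than $v$ if $u=\phi\circ v$ for a concave $\phi$. For smooth utilities this means $\rho_u\ge\rho_v$, where $\rho_u=-u''/u'$. In Sections 3–6, utilities are defined on all of $\mathbb R$, and $u(w+d\,b(\eta))$ is assumed integrable for all real $w$, all $d\in[0,1]$, and all beliefs considered.

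We measure reluctance to adopt by the *adoption subsidy* $S_k^u(w,\pi)$. For $k\ge1$, this is the unique $S\ge0$ with

$$
\mathbb E_\pi[u(w+S+\delta_kb(\eta))]=U_k^u(w,\pi).\tag{2}
$$

It is the smallest one-time payment that induces immediate adoption. Adoption is optimal exactly when the subsidy is zero.

### 2.2. An Illustrative Example

Suppose $w=11$, there is no discounting, and the benefit is $-10$ with probability $0.2$ and $20$ otherwise. One test is available at cost $0.9$. It detects a bad technology with probability $1/2$ and raises no false alarms. A risk-neutral DM obtains $25$ by adopting and $25.1$ by testing, so she tests. A DM with logarithmic utility obtains about $2.747$ by adopting, $2.725$ by testing, and $2.398$ by rejecting. The more risk-averse DM adopts first. We seek conditions that exclude such reversals.

## 3. Preliminaries

Write $\pi_2\succeq_{LR}\pi_1$ if $\pi_2(\eta_2)\pi_1(\eta_1)\ge\pi_2(\eta_1)\pi_1(\eta_2)$ whenever $\eta_2\ge\eta_1$. A source has the *monotone likelihood ratio* (MLR) property if $L(\cdot\mid\eta)$ increases with $\eta$ in this order. We use three standard facts (SU, Propositions 3.1 and 3.2):

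- The expectation of an increasing function of $\eta$ is LR-increasing in $\pi$.
- With an MLR source, $\Pi(\pi,x)$ is LR-increasing in $x$.
- With an MLR source, if $V(\pi)$ is LR-increasing, so is $\mathbb E_\pi[V(\Pi(\pi,X))]$.

**Definition 3.1 (Dispersion).** A random variable $Y$ is *less dispersed* than $W$ if the difference of quantile functions $F_W^{-1}-F_Y^{-1}$ is increasing on $(0,1)$.

A constant is less dispersed than any random variable, and the order is preserved if both variables change sign. If $Y$ has a density $f$ that is positive and continuous on the interior of its interval of support, its *profile* is $I_Y(t)=f(F_Y^{-1}(t))$. For such variables, $Y$ is less dispersed than $W$ exactly when $I_Y\ge I_W$. We call a random variable log-concave if it has a log-concave density.

**Proposition 3.1 (Log-Concavity and Dispersion).** *Let $\varepsilon$ be log-concave.*

(i) *Its profile is concave.*

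(ii) *Conditioning $\varepsilon$ on a half-line of positive probability gives a log-concave variable that is less dispersed than $\varepsilon$.*

(iii) *Let $Y$ and $W$ be independent of $\varepsilon$. If $Y$ is log-concave, so is $Y+\varepsilon$. If $Y$ is less dispersed than $W$, then $Y+\varepsilon$ is less dispersed than $W+\varepsilon$.*

**Proof.** For (i), $I'(t)=(\log f)'(F^{-1}(t))$ almost everywhere, and this is decreasing. For (ii), conditioning on a lower half-line of probability $r$ gives the profile $I(rt)/r$. This is at least $I(t)$ because $I$ is concave and nonnegative. Upper half-lines follow by changing sign. For the two claims in (iii), see Prékopa (1973) and Lewis and Thompson (1981), respectively. □

**Definition 3.2 (Lower Risk at Equal Utility).** Let $v$ be a bounded utility function. Write $Y\preceq_vW$ if $\mathbb E[v(Y)]=\mathbb E[v(W)]$ and $\mathbb E[\phi(v(Y))]\ge\mathbb E[\phi(v(W))]$ for every continuous concave $\phi$ on $[\inf v,\sup v]$.

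This says that $v(Y)$ is below $v(W)$ in the convex order. By the integral test for that order (Diamond and Stiglitz 1974; Shaked and Shanthikumar 2007, Section 3.A), it is equivalent to

$$
\int_{-\infty}^{y}(F_Y-F_W)\,dv\le0\quad\text{for all }y,\text{ with equality at }y=\infty.\tag{3}
$$

The relation is transitive and is preserved by mixtures and by almost sure limits.

## 4. Sharpening Signal Processes

A real-valued signal can be disclosed gradually, by answering questions of the form "is it below $x$?" We require that, for some sequence of such questions, no answer makes the DM more uncertain.

In this section and the next two, likelihoods are positive. Each signal either has a density on an interval or takes values in a set of consecutive integers.

**Definition 4.1 (Sharpening).** A source *sharpens* $\pi$ if there are finite partitions $\mathcal J_0,\mathcal J_1,\ldots$ of its signal space into intervals of positive probability such that:

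(i) $\mathcal J_0$ has one cell, and $\mathcal J_{n+1}$ is obtained by splitting some cells of $\mathcal J_n$, possibly none, in two;

(ii) the length of the cell containing any given $x$ tends to zero;

(iii) whenever $J$ is split into $J_1$ and $J_2$, the posteriors given $X\in J_1$ and given $X\in J_2$ are log-concave and less dispersed than the posterior given $X\in J$.

A *sharpening model* consists of MLR sources and a family $\mathcal P$ of positive densities on $\mathbb R$, such that $\mathcal P$ is closed under updating and every source sharpens every member of $\mathcal P$.

**Proposition 4.1 (Conjugate Models).** *The following are sharpening models.*

(i) *The quality $\eta$ has a normal prior, and signals are $\eta$ plus normal errors of known variances.*

(ii) *A failure rate $\lambda$ has a gamma prior and $\eta=-\log\lambda$. Each source reports either an exponential lifetime with rate $\lambda$ or a Poisson count with mean proportional to $\lambda$. For counts, the signal is minus the count.*

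(iii) *A success probability $p$ has a beta prior, $\eta=\log(p/(1-p))$, and signals are Bernoulli trials.*

**Proof.** See Appendix A.1. □

## 5. The Risk of an Optimal Plan

Throughout this section, $v$ is a bounded utility function and payoffs are measured on the quality scale. We begin with a DM who learns which of two distributions applies and receives a transfer that partly compensates her for bad news. The next lemma gives conditions under which this is less risky than an equally good fixed transfer.

**Lemma 5.1 (Pooling Two Outcomes).** *Let $F=q_1F_1+q_2F_2$, where $q_1,q_2>0$ sum to one. Suppose $F_1$ and $F_2$ have positive log-concave densities on $\mathbb R$ and are less dispersed than $F$. Let $\eta\sim F$ and $\eta_i\sim F_i$, and suppose*

$$
z_1\ge z_2,\qquad \mathbb E[v(\eta_1+z_1)]\le\mathbb E[v(\eta_2+z_2)].
$$

*Let $W$ be the mixture of $\eta_1+z_1$ and $\eta_2+z_2$ with weights $q_1,q_2$, and let $z$ satisfy $\mathbb E[v(\eta+z)]=\mathbb E[v(W)]$. Then $W\preceq_v\eta+z$.*

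**Proof.** Define

$$
D_i(y)=F_i(y-z_i)-F(y-z),\qquad D=q_1D_1+q_2D_2,\qquad \Psi(y)=\int_{-\infty}^yD\,dv .
$$

Then $\Psi(\pm\infty)=0$, and by (3) we must show $\Psi\le0$.

*Step 1: Reduction to an interval.* At $t=F(y-z)$, the sign of $D_i(y)$ is that of $F^{-1}(t)+z-F_i^{-1}(t)-z_i$. By the dispersion assumption, this sign is increasing in $y$. The utility assumption gives $\int D_1\,dv\ge0\ge\int D_2\,dv$. Together these facts imply

$$
\int_y^\infty D_1\,dv\ge0\quad\text{and}\quad\int_{-\infty}^yD_2\,dv\le0\qquad\text{for all }y.\tag{4}
$$

If $D_1(y)\le0$, then $D_1\le0$ to the left of $y$, and the second inequality gives $\Psi(y)\le0$. If $D_2(y)\ge0$, then $D_2\ge0$ to the right of $y$, and the first gives $\Psi(y)=-\int_y^\infty D\,dv\le0$. It remains to consider the open interval $K=\{y:D_1(y)>0>D_2(y)\}$.

*Step 2: A density bound on $K$.* Let $I,I_1,I_2$ be the profiles of $F,F_1,F_2$. Fix $y\in K$ and put

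$$
t_i=F_i(y-z_i),\qquad t=F_W(y)=q_1t_1+q_2t_2,\qquad s_i=F_i(F^{-1}(t)).
$$

Since $y\in K$, we have $t_1>t_2$, so $t\le t_1$. Since $z_1\ge z_2$, we have $t\ge F(y-z_1)$, so $t_1\le s_1$. The points $(t,t)$, $(t_1,t_2)$, and $(s_1,s_2)$ all lie on the line $q_1r_1+q_2r_2=t$, and the second therefore lies between the other two.

The function $q_1I_1(r_1)+q_2I_2(r_2)$ is concave by Proposition 3.1(i). At $(t,t)$ it is at least $I(t)$, by the dispersion assumption. At $(s_1,s_2)$ it equals the density of $F$ at $F^{-1}(t)$, which is $I(t)$. At $(t_1,t_2)$ it equals $F_W'(y)$. Hence

$$
F_W'(y)\ge I(F_W(y))\qquad\text{for }y\in K.\tag{5}
$$

*Step 3: Conclusion.* By (5), $F^{-1}(F_W(y))-(y-z)$ is increasing on $K$, and it has the sign of $D(y)$. Take $y\in K$. If $D(y)\le0$, then $\Psi(y)\le\Psi(\inf K)$. Otherwise $\Psi(y)\le\Psi(\sup K)$. Each endpoint is either infinite or outside $K$, so both bounds are nonpositive. □

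The next lemma turns a comparison of risks into a comparison of priors. Its final step is the usual argument for interval dominance (Quah and Strulovici 2009).

**Lemma 5.2 (Worse Priors).** *Let $Y$ be the payoff of a plan, and suppose $Y\preceq_v\eta+z$ under a positive density $\pi$. If $\pi\succeq_{LR}\pi'$, the same plan satisfies $\mathbb E_{\pi'}[v(Y)]\ge\mathbb E_{\pi'}[v(\eta+z)]$.*

**Proof.** Fix $y$ and let $t=v(y+z)$. Then

$$
\begin{aligned}
\mathbb E_\pi[(v(Y)-t)1_{\{\eta\le y\}}]&\ge\mathbb E_\pi[\min\{v(Y)-t,0\}]\\
&\ge\mathbb E_\pi[\min\{v(\eta+z)-t,0\}]=\mathbb E_\pi[(v(\eta+z)-t)1_{\{\eta\le y\}}].
\end{aligned}
$$

Thus $\Delta=v(Y)-v(\eta+z)$ has a nonnegative integral over every event $\{\eta\le y\}$, including $y=\infty$. The ratio $\pi'/\pi$ is decreasing, and the law of $Y$ given $\eta$ does not depend on the prior. Therefore

$$
\mathbb E_{\pi'}[\Delta]=\int_0^\infty\mathbb E_\pi\big[\Delta\,1_{\{\pi'(\eta)/\pi(\eta)>s\}}\big]\,ds\ge0.\qquad\square
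$$

We apply these lemmas to decision trees built in finitely many steps. A *tree* is one of the following:

- a terminal payoff $g(\eta)$, where $g$ is increasing and 1-Lipschitz;
- a choice among finitely many trees;
- the observation of a signal, followed by a tree.

Let $V(\pi)$ be the optimal expected $v$-utility of a tree. It lies strictly between $\inf v$ and $\sup v$, so there is a unique *equivalent shift* $Z(\pi)$ with $\mathbb E_\pi[v(\eta+Z(\pi))]=V(\pi)$. Let $Y$ be the payoff of the optimal plan found by backward induction, with ties broken in a fixed order.

**Proposition 5.1 (Optimal Plans Reduce Risk).** *In a sharpening model, $Y\preceq_v\eta+Z(\pi)$ for every tree and every $\pi\in\mathcal P$.*

**Proof.** We use induction on the tree.

*Terminal payoff.* The function $g(\eta)-\eta-Z(\pi)$ is continuous and decreasing. It has a zero $\eta_0$ because the two expected utilities are equal. Since $g$ is increasing, $g(\eta)$ always lies between $g(\eta_0)$ and $\eta+Z(\pi)$. The integrand in (3) is therefore nonpositive below $g(\eta_0)$ and nonnegative above it, and its total integral is zero. This proves (3), as in Karlin and Novikoff (1963).

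*Choice.* The payoff and the equivalent shift are those of the chosen subtree.

*Signal.* Let $\bar V(x)$ and $\bar Z(x)$ be the value and equivalent shift of the remaining tree at the posterior $\Pi(\pi,x)$. Applying the induction hypothesis for each $x$ and mixing gives

$$
Y\preceq_v\eta+\bar Z(X).\tag{6}
$$

The value of every tree is LR-increasing, by the facts at the start of Section 3 and because maxima preserve this property. Thus $\bar V$ is increasing.

Next, let $x<x'$. By the induction hypothesis and Lemma 5.2, the plan that is optimal after $x'$ is, when used after $x$, at least as good as $\eta+\bar Z(x')$. Thus $\bar Z(x)\ge\bar Z(x')$, and $\bar Z$ is decreasing.

Take the partitions of Definition 4.1. For each cell $J$, define $z_J$ by

$$
\mathbb E[v(\eta+z_J)\mid X\in J]=\mathbb E[v(\eta+\bar Z(X))\mid X\in J]=\mathbb E[\bar V(X)\mid X\in J].
$$

Then $\inf_J\bar Z\le z_J\le\sup_J\bar Z$. Let $W_n=\eta+z_J$ on the event $X\in J$, for $J\in\mathcal J_n$. In particular, $W_0=\eta+Z(\pi)$.

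Suppose $J$ is split into a lower cell $J_1$ and an upper cell $J_2$. Because $\bar Z$ is decreasing, $z_{J_1}\ge z_{J_2}$. Because $\bar V$ is increasing, conditional expected utility is no higher on $J_1$ than on $J_2$. Lemma 5.1 therefore applies conditionally on $X\in J$. Mixing over cells gives $W_{n+1}\preceq_vW_n$, so $W_n\preceq_vW_0$ for all $n$.

Finally, $W_n\to\eta+\bar Z(X)$ almost surely. For integer signals, the cell containing $X$ is eventually a singleton. For signals with a density, the cells shrink to $X$, which is almost surely a continuity point of the monotone function $\bar Z$. Hence $\eta+\bar Z(X)\preceq_v\eta+Z(\pi)$, and (6) completes the induction. □

## 6. Adoption Policies and Changing Risk Attitudes

### 6.1. The Main Result

To apply Proposition 5.1, we express monetary outcomes on the quality scale.

**Definition 6.1 (Regular Benefits).** The benefit function $b:\mathbb R\to\mathbb R$ is *regular* if it is concave and continuously differentiable, has $b'>0$, and is positive somewhere. If $\delta<1$, we also require $\log(-b)$ to be concave where $b<0$.

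Increasing linear functions with positive slope are regular, as are the functions $a_0-a_1e^{-\eta}$ with $a_0,a_1>0$. In the models of Proposition 4.1, this covers:

- a normally distributed benefit;
- the benefit $a_0-a_1\lambda$, where costs are proportional to the failure rate;
- the benefit $a_0-a_1/p$ with $a_0>a_1$, where costs are proportional to the expected number of attempts per success.

**Lemma 6.1 (Outcomes on the Quality Scale).** *Let $b$ be regular and $C\ge0$, and let $d$ be zero or a nonnegative integer power of $\delta$. Then $g(\eta)=b^{-1}(d\,b(\eta)-C)$ is well defined, increasing, and 1-Lipschitz.*

**Proof.** The range of $b$ is $(-\infty,\bar b)$ for some $\bar b\in(0,\infty]$, so $g$ is well defined. Its derivative is $d\,b'(\eta)/b'(g)\ge0$. This is at most one if $d=0$ or, by concavity, if $g\le\eta$.

Otherwise $d>0$ and $d\,b(\eta)-C>b(\eta)$, which forces $d<1$ and $b(\eta)<0$. Then $b(g)\le d\,b(\eta)<0$. Since $b'/(-b)$ is increasing where $b<0$, we have $b'(g)\ge b'(\eta)\,b(g)/b(\eta)\ge d\,b'(\eta)$. □

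**Theorem 6.1 (Risk Aversion and Adoption).** *Consider a sharpening model with a regular benefit function and a prior $\pi\in\mathcal P$. Let $u$ and $v$ be utility functions on $\mathbb R$ satisfying the integrability assumption of Section 2.1. For all $w$ and $k\ge1$:*

(i) *If $u$ is more risk averse than $v$, then $S_k^u(w,\pi)\ge S_k^v(w,\pi)$. In particular, if adoption is optimal for $u$, it is optimal for $v$.*

(ii) *If $\pi\succeq_{LR}\pi'$, then $S_k^v(w,\pi')\ge S_k^v(w,\pi)$. In particular, if adoption is optimal with $\pi'$, it is optimal with $\pi$. The density $\pi'$ need not belong to $\mathcal P$.*

**Proof.** Multiplying $b$ and the costs by $\delta_k$, we may take $\delta_k=1$. There is nothing to prove if $S_k^v(w,\pi)=0$. Otherwise fix $s$ with $0\le s<S_k^v(w,\pi)$, and define

$$
\hat v(y)=v(w+s+b(y)),\qquad \hat u(y)=u(w+s+b(y)).
$$

Every terminal wealth in (1) has the form $w-C+d\,b(\eta)$. This equals $w+s+b(g(\eta))$ for $g=b^{-1}(d\,b-C-s)$. By Lemma 6.1, problem (1) is therefore a tree in the sense of Section 5, evaluated with $\hat v$ or $\hat u$. The choice of $s$ means that its $\hat v$-value under $\pi$ strictly exceeds $\mathbb E_\pi[\hat v(\eta)]$.

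To obtain bounded utilities, put $v_n(y)=\hat v(n\tanh(y/n))$ and $u_n(y)=\hat u(n\tanh(y/n))$. Then $v_n\to\hat v$ pointwise and $|v_n|\le|\hat v|+|\hat v(0)|$. For any plan, replacing $\hat v$ by $v_n$ changes expected utility by at most

$$
\sum_g\mathbb E_\pi\big|v_n(g(\eta))-\hat v(g(\eta))\big|,
$$

where the sum runs over the finitely many terminal payoffs. This tends to zero by dominated convergence. Optimal values therefore converge, and $\mathbb E_\pi[v_n(\eta)]\to\mathbb E_\pi[\hat v(\eta)]$. The same statements hold for $u_n$, and under $\pi'$.

For large $n$, the equivalent shift $Z_n$ of the tree under $v_n$ and $\pi$ is thus positive. By Proposition 5.1, the corresponding optimal payoff satisfies $Y_n\preceq_{v_n}\eta+Z_n$.

For (i), $u_n=\phi\circ v_n$ with $\phi$ concave, so

$$
\mathbb E_\pi[u_n(Y_n)]\ge\mathbb E_\pi[u_n(\eta+Z_n)]\ge\mathbb E_\pi[u_n(\eta)].
$$

The optimal $u_n$-value is at least the left side. Taking limits gives $U_k^u(w,\pi)\ge\mathbb E_\pi[u(w+s+b(\eta))]$, that is, $S_k^u(w,\pi)\ge s$.

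For (ii), Lemma 5.2 gives $\mathbb E_{\pi'}[v_n(Y_n)]\ge\mathbb E_{\pi'}[v_n(\eta+Z_n)]\ge\mathbb E_{\pi'}[v_n(\eta)]$. Taking limits in the same way gives $S_k^v(w,\pi')\ge s$.

Letting $s\uparrow S_k^v(w,\pi)$ proves both claims. □

Within these models, part (ii) gives the monotonic adoption policies of SU without DARA, concavity of utility, or a risk tolerance bound. Both conclusions about adoption extend to the infinite-horizon limit. Values increase with the horizon, so adoption is optimal in the limit exactly when it is optimal at every finite horizon.

### 6.2. Adoption Times and the Value of Information

In the next two corollaries, the assumptions of Theorem 6.1 hold and $u$ is more risk averse than $v$. Jensen's inequality, applied to each plan, gives

$$
U_k^u(w,\pi)\le\phi\big(U_k^v(w,\pi)\big).\tag{7}
$$

Thus rejection is optimal for $u$ whenever it is optimal for $v$, as SU observed.

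**Corollary 6.1 (Adoption Times).** *Suppose there is one source and the two DMs have the same initial wealth, prior, and signal sequence. Break ties in the order adopt, reject, wait. If $u$ adopts in some period, then $v$ adopts in that period or earlier. If $v$ rejects in some period, then $u$ rejects in that period or earlier.*

**Proof.** Consider the first period in which either DM stops. They then have the same wealth and beliefs. If $u$ adopts, so does $v$. If $v$ rejects, adoption is optimal for neither, and $u$ rejects by (7). Hence in this period either $v$ adopts or $u$ rejects, which proves both claims. □

The probability of having adopted by any date is therefore weakly lower for the more risk-averse DM, whatever the true quality. Taking $u(y)=v(y-a)$ with $a>0$ shows that, when absolute risk aversion is decreasing, a richer DM adopts no later than a poorer one.

Now define the *buying price* $P^u$ of access to the information sources by

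$$
U_T^u(w-P^u,\pi)=\max\{u(w),\ \mathbb E_\pi[u(w+b(\eta))]\}.
$$

With one free source, $T=2$, and $\delta=1$, this is the usual value of a single signal.

**Corollary 6.2 (Value of Information).** *If both DMs would adopt without information, then $P^u\ge P^v$. If both would reject, then $P^u\le P^v$.*

**Proof.** In the first case $S_T^v(w-P^v,\pi)=P^v$. Theorem 6.1(i) gives $S_T^u(w-P^v,\pi)\ge P^v$. Hence $U_T^u(w-P^v,\pi)\ge\mathbb E_\pi[u(w+b(\eta))]$, so $P^u\ge P^v$. In the second case, (7) gives $U_T^u(w-P^v,\pi)\le u(w)$. □

The second claim needs no assumptions on learning and is essentially that of Abbas et al. (2013). The first gives, for noisy sequential sampling, the conclusion they obtained for perfect information.

### 6.3. Benefits with a Worst Case

A regular benefit is unbounded below. This feature cannot be dropped from a result that covers all utility functions, as the following formal version of an argument in Section 8 of SU shows.

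**Proposition 6.1 (Reversals with Bounded Losses).** *Suppose $\delta=1$, there is one source with positive cost $c$ and positive likelihood, and $\theta$ has a finite essential infimum $\underline\theta$. If $v$ strictly prefers adopting to rejecting, then immediate adoption is the only optimal action for some more risk-averse DM, even if $v$ waits.*

**Proof.** Let $u_m(y)=v(y)-m\,[v(w+\underline\theta)-v(y)]^+$ for $m\ge0$. This utility is more risk averse than $v$, is at most $v$, and gives immediate adoption the same value. Every other plan has value at most

$$
\mathbb E\Big[\max\big\{v(w),\ \mathbb E[u_m(w-c+\theta)\mid X_1,\ldots,X_T]\big\}\Big].
$$

Every posterior gives positive probability to $\theta<\underline\theta+c$, so the inner expectation decreases to $-\infty$ as $m\to\infty$. By monotone convergence, the bound decreases to $v(w)$, which is less than the value of adopting. □

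For example, with a beta prior and Bernoulli signals, the benefit $p-1/2$ used in SU's illustration admits reversals for suitable pairs of utilities. The benefit $a_0-a_1/p$ admits none.

## 7. Arbitrary Signal Processes

We now drop all assumptions on priors and signals, including the MLR property. In this section $\delta=1$, priors are placed directly on $\theta$, and $u$ and $v$ are twice continuously differentiable with positive first derivatives on an open interval $\mathcal W$. We consider all problems whose terminal wealth levels lie in $\mathcal W$ and have integrable utilities.

**Theorem 7.1 (Utility Conditions for Nested Adoption Regions).** *The following are equivalent.*

(i) *In every such problem, if adoption is optimal for $u$, it is optimal for $v$.*

(ii) *The same holds in every such problem with at most three benefit values, one binary source, and $T=2$.*

(iii) *We have $\rho_u\ge\rho_v$ and, for all $a,y\in\mathcal W$,*

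$$
\frac{v'(y)}{v'(a)}-\frac{u'(y)}{u'(a)}\ \ge\ \big(\rho_u(a)-\rho_v(a)\big)\,\frac{u(y)-u(a)}{u'(a)}.\tag{8}
$$

To prove sufficiency, we let $u$ imitate $v$ subject to a random budget. This is a deviation rule in the sense of de Oliveira and Lamba (working paper).

**Proof.** Clearly (i) implies (ii). Appendix A.2 shows that (ii) implies (iii).

Assume (iii). Normalize so that $u(w)=v(w)$ and $u'(w)=v'(w)$. The function $\kappa=v'/u'$ satisfies $\kappa(w)=1$ and $\kappa'=\kappa(\rho_u-\rho_v)\ge0$. Define

$$
\Gamma(a,\xi)=v(a+\xi)-v(a)-\kappa(a)[u(a+\xi)-u(a)]=\int_a^{a+\xi}(\kappa(y)-\kappa(a))u'(y)\,dy\ \ge0.
$$

Its derivative in $a$ is

$$
v'(a+\xi)-\kappa(a)u'(a+\xi)-\kappa'(a)[u(a+\xi)-u(a)],
$$

which is nonnegative by (8).

Fix any plan, and let $\bar C$ be its largest possible total cost. Independently of everything else, draw a budget $B\in[0,\bar C]$ with $\Pr(B\ge y)=\kappa(w-y)$ for $0\le y\le\bar C$. Let $u$ follow the plan, except that she rejects whenever the next purchase would take her total spending above $B$.

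Fix $\theta$ and the signal realizations. Suppose the original plan spends $C$ and receives $\xi\in\{0,\theta\}$. If $B\ge C$, the imitator ends with $w-C+\xi$. If $B<C$, she ends with at least $w-B$. Averaging over $B$ and integrating by parts, her utility is at least

$$
\kappa(w-C)\,u(w-C+\xi)+\int_{w-C}^wu(y)\kappa'(y)\,dy=v(w-C+\xi)-\Gamma(w-C,\xi).
$$

Immediate adoption gives her $u(w+\theta)=v(w+\theta)-\Gamma(w,\theta)$. Moreover, $\Gamma(w-C,\xi)\le\Gamma(w,\theta)$. This follows from monotonicity in $a$ if $\xi=\theta$, and from $\Gamma(a,0)=0$ if $\xi=0$.

Thus $u$'s gain over immediate adoption from imitating is at least $v$'s gain from the original plan. If some plan is strictly better than adoption for $v$, then some randomized plan, and hence some plan, is strictly better than adoption for $u$. □

**Corollary 7.1 (Comparison with Risk Neutrality).** *In the setting of this section, a risk-neutral DM finds adoption optimal whenever $u$ does if and only if $\rho_u$ is nonnegative and increasing.*

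**Proof.** For linear $v$, (8) reads $u'(y)\le u'(a)-\rho_u(a)[u(y)-u(a)]$. The function $u'\circ u^{-1}$ has derivative $-\rho_u\circ u^{-1}$, so the inequality says that this function lies below its tangents. That holds exactly when it is concave, or equivalently when $\rho_u$ is increasing. □

Proposition 8.2 of SU therefore holds without the MLR property and with several sources. Among DARA utilities, only CARA utilities allow this unrestricted comparison.

The necessity proof of Theorem 7.1 uses signals that need not have the MLR property. For the usual risk-averse utilities, however, imposing that property does not help.

**Proposition 7.1 (Reversals with Two Outcomes).** *Suppose $\mathcal W$ is unbounded above and $v'(y)\to0$ as $y\to\infty$. If $u$ is more risk averse than $v$ and is not an affine transformation of $v$, there is a problem with two benefit values and an MLR source in which $u$ adopts and $v$ waits.*

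**Proof.** See Appendix A.2. □

This applies whenever $v$ is a strictly risk-averse exponential, power, or logarithmic utility. For these utilities, no nontrivial comparison holds over all priors and MLR signals, so some restriction on the problem, such as that of Theorem 6.1, is needed.

## 8. Conclusions

Whether risk aversion delays adoption depends on how the DM learns. In sharpening models with regular benefits, the Arrow–Pratt order is enough to rank adoption regions, adoption subsidies and, with one source, adoption times. With arbitrary priors and signals and no discounting, nested adoption regions require the much stronger condition (8).

Theorem 6.1 concerns utilities on the whole real line. It covers power utility when $w$ is read as log wealth, so that costs and benefits are proportional, but not power utility with additive costs. We have not shown that sharpening is necessary. Nor have we found the exact counterpart of Theorem 7.1 for MLR signals alone, although Proposition 7.1 settles the case of vanishing marginal utility.

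Proposition 5.1 uses only the fact that terminal payoffs are increasing and 1-Lipschitz in quality. It may therefore also be useful in problems with partial adoption or staged investment.

## Appendix A

### A.1. Proof of Proposition 4.1

Conjugacy and the MLR property are standard, so we verify sharpening. We first record a sufficient condition. Suppose that

$$
\eta=M+\varepsilon,\tag{A.1}
$$

where $M$ is a continuous, strictly increasing function of $X$, the variable $\varepsilon$ is independent of $X$, and both $M$ and $\varepsilon$ are log-concave. Splitting a cell conditions the current, log-concave law of $M$ on a half-line. By Proposition 3.1(ii) and (iii), every split satisfies Definition 4.1(iii). Any sequence of splits with shrinking cells then works.

*Normal signals.* Equation (A.1) holds with $M$ the posterior mean.

*Exponential lifetimes.* Let $\varepsilon_a$ denote minus the logarithm of a gamma variable with shape $a$ and rate one. Its density is proportional to $\exp(-ay-e^{-y})$ and is log-concave. If $\lambda$ has shape $\alpha$ and rate $\beta$, its posterior has shape $\alpha+1$ and rate $\beta+X$. Hence

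$$
\eta=\log(\beta+X)+\varepsilon_{\alpha+1},\tag{A.2}
$$

with independent terms. Since $\Pr(X>x)=(\beta/(\beta+x))^\alpha$, the variable $\log(\beta+X)-\log\beta$ is exponential with rate $\alpha$. Thus (A.1) holds.

*Poisson counts.* Let $N$ count the arrivals by time $\tau$ of a Poisson process with rate $\lambda$ and arrival times $\tau_1<\tau_2<\cdots$. Put $\tau_0=0$, $M_n=\log(\beta+\tau_n)$, and $m=\log(\beta+\tau)$.

By repeated use of (A.2), the increments $M_{n+1}-M_n$ are independent exponential variables, and $\eta=M_n+\varepsilon_{\alpha+n}$ with the last term independent of $M_0,\ldots,M_n$. Also, $\{N\ge n\}=\{M_n\le m\}$.

We successively split $\{N\ge n\}$ into $\{N=n\}$ and $\{N\ge n+1\}$. Given $N=n$, the quality is distributed as $m+\varepsilon_{\alpha+n}$. This is log-concave. By Proposition 3.1(iii), it is less dispersed than $[M_n\mid M_n\le m]+\varepsilon_{\alpha+n}$, which is the law of $\eta$ given $N\ge n$.

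For the other cell, let $R$ have the law of $M_{n+1}$ given $M_n\le m$. It is the sum of a constant or log-concave variable and an independent exponential variable, so it is log-concave. The laws of $\eta$ given $N\ge n$ and given $N\ge n+1$ are those of $R+\varepsilon_{\alpha+n+1}$ and $[R\mid R\le m]+\varepsilon_{\alpha+n+1}$. Proposition 3.1(ii) and (iii) show that the second is log-concave and less dispersed than the first.

*Bernoulli trials.* Under a beta$(\alpha,\beta)$ prior, $\eta$ is distributed as $\varepsilon_\beta-\varepsilon'_\alpha$ with independent terms, and so is log-concave. By (A.2) with rate one, $\varepsilon_a$ is distributed as $\varepsilon_{a+1}$ plus an independent exponential variable. Proposition 3.1(iii) shows that $\varepsilon_{a+1}$ is less dispersed than $\varepsilon_a$. A second application shows that raising either $\alpha$ or $\beta$ by one makes $\eta$ less dispersed. □

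### A.2. Proofs for Section 7

**Theorem 7.1, (ii) implies (iii).** If $\rho_u(a)<\rho_v(a)$, then $v$ is a strictly concave transformation of $u$ near $a$. Take initial wealth $a$, an uninformative signal, and a small two-point gamble to which $u$ is indifferent. Adoption is optimal for $u$ but not for $v$. Thus (ii) implies $\rho_u\ge\rho_v$.

Now suppose (8) fails at $(a,y)$, and take initial wealth $a$. Translate and normalize so that $a=0$, $u(0)=v(0)=0$, and $u'(0)=v'(0)=1$. The function

$$
h=v'-u'-(\rho_u(0)-\rho_v(0))\,u
$$

satisfies $h(0)=h'(0)=0$ and $h(y)<0$.

Choose a small $e$ of sign opposite to $y$. Let $\pi_0$ give $y$ and $e$ probabilities proportional to $|u(e)|$ and $|u(y)|$, respectively, and write $\mathbb E_0$ for its expectation. Then $\mathbb E_0[u]=0$. Since $h(e)=o(|e|)$, we have $\mathbb E_0[h]<0$ for small $e$. After moving a little probability to the positive outcome, we obtain

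$$
\mathbb E_0[u]>0,\qquad\mathbb E_0[v']<\mathbb E_0[u'].
$$

Because $v(\ell)/u(\ell)\to1$ as $\ell\uparrow0$, there are a loss $\ell<0$, distinct from $y$ and $e$, and a number $r$ such that

$$
\frac{\mathbb E_0[v']}{|v(\ell)|}<r<\frac{\mathbb E_0[u']}{|u(\ell)|}.
$$

Form the prior by adding mass $rc$ at $\ell$ to $\pi_0$ and normalizing. Let the signal cost $c$ and reveal whether $\theta=\ell$. For small $c>0$, the DM with utility $u$ strictly prefers adopting to rejecting, and her best use of the signal is to adopt unless $\theta=\ell$. The gain from this plan over immediate adoption, multiplied by $1+rc$, is

$$
\mathbb E_0[u(\theta-c)-u(\theta)]+rc\,[u(-c)-u(\ell)]=c\big(r|u(\ell)|-\mathbb E_0[u']\big)+o(c).
$$

For small $c$ this is negative, while the corresponding expression for $v$ is positive. This contradicts (ii). □

**Proposition 7.1.** The function $\kappa=v'/u'$ is increasing and nonconstant. Choose an initial wealth, translated to zero, and a loss $\ell<0$ with $\kappa(\ell)<\kappa(0)$. Normalize $u(0)=v(0)=0$. Then $|v(\ell)|=\int_\ell^0\kappa u'>\kappa(\ell)|u(\ell)|$, so we can choose $r$ with

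$$
\frac{v'(\ell)}{|v(\ell)|}<r<\frac{u'(\ell)}{|u(\ell)|}.
$$

Fix $p\in(0,1)$ with $p\,u(\ell)+(1-p)u(1)>0$. Let the benefit be $\ell$ with probability $p$ and $y\ge1$ otherwise. Both DMs strictly prefer adopting to rejecting.

Take $T=2$ and a signal that costs $c$ and raises an alarm with probability $rc$ if $\theta=\ell$, and never otherwise. This source has the MLR property. For small $c$, its best use is to adopt unless there is an alarm. For $u$, the gain over immediate adoption is

$$
c\,\big[p\,(r|u(\ell)|-u'(\ell))-(1-p)u'(y)\big]+o(c).
$$

The bracket is negative. The corresponding bracket for $v$ is positive when $y$ is large, because $v'(y)\to0$. Fixing such a $y$ and taking $c$ small proves the claim. □

All preferences in the last two constructions are strict, so their likelihoods can be perturbed to be positive.

## References

Abbas AE, Bakır NO, Klutke G-A, Sun Z (2013) Effects of risk aversion on the value of information in two-action decision problems. *Decision Anal.* 10(3):257–275.

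Bäuerle N, Rieder U (2017) Partially observable risk-sensitive stopping problems in discrete time. arXiv:1703.09509.

Bayraktar E, Wang Y (2026) Convex order and preservation of convexity for Bayesian posterior updates. arXiv:2609.05065.

Bickel JE (2008) The relationship between perfect and imperfect information in a two-action risk-sensitive problem. *Decision Anal.* 5(3):116–128.

Bobkov SG (1996) Extremal properties of half-spaces for log-concave distributions. *Ann. Probab.* 24(1):35–48.

Cabrales A, Gossner O, Serrano R (2017) A normalized value for information purchases. *J. Econom. Theory* 170:266–288.

de Oliveira H, Lamba R. Rationalizing dynamic choices. Working paper.

Diamond PA, Stiglitz JE (1974) Increases in risk and in risk aversion. *J. Econom. Theory* 8(3):337–360.

Dionne G, Eeckhoudt L (1985) Self-insurance, self-protection and increased risk aversion. *Econom. Lett.* 17:39–42.

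Hilton RW (1981) The determinants of information value: Synthesizing some general results. *Management Sci.* 27(1):57–64.

Jewitt I (1989) Choosing between risky prospects: The characterization of comparative statics results, and location independent risk. *Management Sci.* 35(1):60–70.

Karlin S, Novikoff A (1963) Generalized convex inequalities. *Pacific J. Math.* 13(4):1251–1279.

Keller G, Novák V, Willems T (2019) A note on optimal experimentation under risk aversion. *J. Econom. Theory* 179:476–487.

Lewis T, Thompson JW (1981) Dispersive distributions, and the connection between dispersivity and strong unimodality. *J. Appl. Probab.* 18(1):76–90.

McCardle KF (1985) Information acquisition and the adoption of new technology. *Management Sci.* 31(11):1372–1389.

Pease M, Whitmeyer M (2026) Playing it safe: Actions attractive to the risk averse. arXiv:2310.17517.

Pratt JW (1964) Risk aversion in the small and in the large. *Econometrica* 32:122–136.

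Prékopa A (1973) On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34:335–343.

Quah JK-H, Strulovici B (2009) Comparative statics, informativeness, and the interval dominance order. *Econometrica* 77(6):1949–1992.

Ross SA (1981) Some stronger measures of risk aversion in the small and the large with applications. *Econometrica* 49(3):621–638.

Shaked M, Shanthikumar JG (2007) *Stochastic Orders* (Springer, New York).

Smith JE, Ulu C (2017) Risk aversion, information acquisition, and technology adoption. *Oper. Res.* 65(4):1011–1028.

Ulu C, Smith JE (2009) Uncertainty, information acquisition, and technology adoption. *Oper. Res.* 57(3):740–752.

Whitmeyer M (2022) Making information more valuable. arXiv:2210.04418.

Yu Y (2011) Structural properties of Bayesian bandits with exponential family distributions. arXiv:1103.3089.
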